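# Constant-Size Gadget Lifting for Nonnegative Juntas, and Weight-Degree Tradeoffs for Communication Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when lower bounds for linear combinations of conjunctions carry over to communication protocols.

Our main result concerns a fixed gadget $g$, in which Alice holds 7 bits and Bob holds 35. Consider the measure of any rectangle on the inputs for which $n$ copies of $g$ evaluate to $z$. We show that this function of $z$ is exactly a nonnegative combination of conjunctions, and that the conjunctions of width greater than $d$ contribute at most $2^{-d}$. The junta theorem of Göös, Lovett, Meka, Watson and Zuckerman [9] gives an approximate statement of this kind for a gadget on $\Theta(\log n)$ bits.

We obtain constant-size gadget lifting theorems, for all partial functions, in the models NP, SBP, WAPP and PostBPP. They preserve both degree and weight, at the price of doubling the error. We show that the tradeoff of Servedio, Tan and Thaler [18] for decision lists is optimal, up to polylogarithmic factors in the exponent, even among interactive protocols. We also prove that extended formulations beating the random assignment for Max-3XOR or Max-3SAT by a constant need size $2^{\Omega(N)}$ on $N$ variables. The bound of Kothari, Meka and Raghavendra [14] was $2^{N^{\Omega(1)}}$.

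## 1 Introduction

Linear combinations of short conjunctions are a basic representation of Boolean functions. In learning theory, their degree controls the running time of Winnow and their weight controls its mistake bound [13]. Servedio, Tan and Thaler [18] allowed arbitrary conjunctions and called the resulting representations *generalized polynomial threshold functions* (GPTFs). For $k^{1/3}\le d\le k$, they gave every length-$k$ decision list a GPTF of degree $d$ and weight $\mathrm{poly}(k)\cdot 2^{\tilde O(\sqrt{k/d})}$. They asked whether this is optimal, and whether lower bounds of this strength hold for more general features.

This is an instance of a broader question: are conjunctions as good as any other low-communication building block? Suppose that Alice knows which literals are relevant and Bob holds the example. A conjunction of $d$ relevant literals can be evaluated with little communication, but so can many other things. A *lifting theorem* says that those other things do not help. The encoding of a single relevant bit is called the *gadget*. Lower bounds deteriorate as the gadget grows, so one wants its size to be constant.

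**Prior Work on Lifting.** For signed combinations in which only the total weight matters, Sherstov's pattern matrix method [19] works with a constant-size gadget. It does not preserve nonnegativity, and it does not separate the cost of communication from the cost of weight.

For nonnegative combinations, the central result is the junta theorem of Göös et al. [9]. It approximates any rectangle by a nonnegative combination of short conjunctions, using the inner product gadget on $\Theta(\log n)$ bits. Kothari, Meka and Raghavendra [14] strengthened it to prove lower bounds for linear programs, with a gadget of the same order of size. The lifting theorems for bounded-error protocols in [11, 7] also use gadgets that grow with $n$.

Constant-size gadgets are known to lift particular measures, such as critical block sensitivity [10] and the classical adversary bound [1]. Pabbaraju [15] recently used one to lift a family of unambiguous DNFs. General classical lifting with a constant-size gadget is a well-known problem; see for example [20, Section 1.4].

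**Our Junta Theorem.** We prove a junta theorem for Sherstov's gadget $g_m$, in which Alice selects one of Bob's $m$ bits and may negate it. The theorem holds for every $m\ge35$, independently of $n$. The representation is exact, and its terms decay geometrically with their width. The proof is a short induction on the number of coordinates; see Section 3.

**Our Lifting Theorems.** In Section 4 we treat NP, SBP, WAPP and PostBPP. In each model, and for every partial function $f$, the communication cost of $f\circ g_{35}$ is characterized by the least value of degree plus log-weight of a representation of $f$. For constant error, the characterization holds up to constant factors, an additive constant and a doubling of the error. We do not obtain the corresponding theorem for BPP, because our proof produces a combination of conjunctions and not a decision tree.

**Our Lower Bounds.** In Section 5 we show that a $c$-bit protocol with bias $1/W$ for $\mathsf{ODD\text{-}MAX\text{-}BIT}_k\circ g_{35}$, where $W\ge 2$, satisfies $(c+\log W)\log^2W=\Omega(k)$. Thus the tradeoff of [18] is essentially optimal among all protocols. Buhrman, Vereshchagin and de Wolf [5] had proved, for the AND gadget, the single point $c+\log W=\Omega(k^{1/3})$ of this curve.

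In Section 6 we show that extended formulations that beat the random assignment by a constant for Max-3XOR or Max-3SAT have size $2^{\Omega(N)}$. This improves on the quasipolynomial bound of [6] and the $2^{N^{\Omega(1)}}$ bound of [14], and it is optimal up to the constant in the exponent. We also obtain explicit 0/1 polytopes in $\mathbb R^D$ with extension complexity $2^{\Omega(D)}$. Such polytopes were known to exist by counting [16]. The best explicit bound known to us was $2^{\Omega(D/\log D)}$ [8].

## 2 Preliminaries: generalized polynomials, the gadget, and fibers

Logarithms are to base 2, and $t^+=\max\{t,0\}$. For a real function $a$ on a finite set, $\|a\|=(\mathbb E[a^2])^{1/2}$ under the uniform distribution.

**Generalized Polynomials.** A *conjunction* $C:\{-1,1\}^n\to\{0,1\}$ is the indicator of a subcube. Its *width* $|C|$ is the number of fixed coordinates. A *generalized polynomial* is an expression $P=\sum_Cw_CC$ with real coefficients. Its *degree* is the largest width that occurs with a nonzero coefficient. Its *weight* and *local weight* are, respectively,
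$$\sum_C|w_C|\qquad\text{and}\qquad\max_z\sum_C|w_C|\,C(z).$$
If all coefficients are nonnegative, $P$ is a *conical junta*. A GPTF for $f$ is a generalized polynomial with integer coefficients that agrees with $f$ in sign.

**The Gadget.** Throughout the paper,
$$m\ge35,\qquad \lambda=\sqrt{(m-3)/8}\ge2 .$$
Let $\mathcal X=[m]\times\{-1,1\}$ and $\mathcal Y=\{-1,1\}^m$, and define
$$g_m((j,\sigma),u)=\sigma u_j .$$
For a possibly partial function $f$ on $\{-1,1\}^n$, the function $f\circ g_m$ on $\mathcal X^n\times\mathcal Y^n$ applies $g_m$ to each coordinate and then applies $f$.

The matrix of $g_m$ is a submatrix of the index function on $2m$ bits, and of the inner product function on $m+1$ bits. Our lower bounds for $f\circ g_m$ therefore hold for these gadgets as well.

**Fibers.** For $s\in\{-1,1\}$, let $\mu_s$ be the uniform distribution on $g_m^{-1}(s)$. Its density with respect to the uniform distribution on $\mathcal X\times\mathcal Y$ is $1+s\,g_m$. For $z\in\{-1,1\}^n$, let $\mu_z=\mu_{z_1}\times\cdots\times\mu_{z_n}$. The *fiber* of $M:\mathcal X^n\times\mathcal Y^n\to\mathbb R$ is
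$$\overline M(z)=\mathbb E_{(x,y)\leftarrow\mu_z}[M(x,y)].$$
The fiber of $f\circ g_m$ is $f$. We write $a\otimes b$ for the function $a(x)b(y)$. A *rectangle* is such a product with $a$ and $b$ taking values in $\{0,1\}$.

**Protocols.** A deterministic $c$-bit protocol partitions the inputs into at most $2^c$ rectangles, each labeled with an output. A *$c$-bit protocol* is a probability distribution over deterministic ones, so public coins are allowed.

## 3 Rectangles are nonnegative juntas for a constant-size gadget

For a conical junta $P=\sum_Cw_CC$ and a point $z$, define
$$N_z(P)=\sum_Cw_C\,\lambda^{|C|}\,C(z).$$
This quantity is linear in the coefficients. Our main result is the following.

**Theorem 1** *Let $m\ge35$ and $n\ge0$. For all $a:\mathcal X^n\to\mathbb R_{\ge0}$ and $b:\mathcal Y^n\to\mathbb R_{\ge0}$, there is a conical junta $P_{a,b}$ such that for every $z\in\{-1,1\}^n$,*
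$$P_{a,b}(z)=\overline{a\otimes b}\,(z)\qquad\text{and}\qquad N_z(P_{a,b})\le\|a\|\,\|b\|.$$

For a rectangle we have $\|a\|\|b\|\le1$. Hence the terms of width greater than $d$ contribute at most $\lambda^{-d}$ at every point.

**Proof Outline.** Averaging $a\otimes b$ over its first coordinate gives an expression $\bar a\bar b+z_1\mathbb E_j[\alpha_j\beta_j]$, in which every factor depends on the remaining coordinates of one player. Continuing with these signed factors would produce the Fourier expansion, which is the setting of [19]. To retain nonnegativity, we add and subtract absolute values:
$$\Big(\bar a\bar b-\mathbb E_j|\alpha_j||\beta_j|\Big)+\mathbb E_j\Big[|\alpha_j||\beta_j|+z_1\alpha_j\beta_j\Big].$$

For either value of $z_1$, the second part is a sum of nonnegative products. We put $z_1$ into the conjunctions that arise from it.

The first part does not involve $z_1$. We write it as an average of nonnegative products too, by perturbing the two players' functions in opposite directions with shared random signs. These products have smaller norms than $a$ and $b$, and the saving pays for the extra factor $\lambda$ on the second part.

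Proving a norm inequality on one coordinate and then inducting is the usual route to hypercontractivity [3]. Unlike the proofs in [9, 14], this argument takes no union bound over sets of coordinates, so $m$ need not grow with $n$.

**One Coordinate.** Let $a:\mathcal X\to\mathbb R_{\ge0}$ and $b:\mathcal Y\to\mathbb R_{\ge0}$. Define the numbers $a_j,\alpha_j,\bar a,\bar b,\beta_j$ by
$$a(j,\sigma)=a_j+\sigma\alpha_j,\qquad \bar a=\mathbb E[a],\qquad \bar b=\mathbb E[b],\qquad \beta_j=\mathbb E_u[u_j\,b(u)].$$
Nonnegativity gives $|\alpha_j|\le a_j$ and $|\beta_j|\le\bar b$. For $\omega=(j,\rho,j',\rho')\in([m]\times\{-1,1\})^2$, set
$$F_\omega=\frac{(a_j+\rho|\alpha_j|)+(a_{j'}+\rho'|\alpha_{j'}|)}2,\qquad G_\omega=\bar b\left(1-\rho\frac{|\beta_j|}{\bar b}\right)\left(1-\rho'\frac{|\beta_{j'}|}{\bar b}\right),$$
with $G_\omega=0$ if $\bar b=0$. Both numbers are nonnegative. For fixed $\omega$, the number $F_\omega$ depends only on $a$, and $G_\omega$ depends only on $b$. Expectations over $\omega$ and $j$ below are uniform.

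**Lemma 1** *For each $s\in\{-1,1\}$,*
$$\mathbb E_{\mu_s}[a\otimes b]=\mathbb E_\omega[F_\omega G_\omega]+2\,\mathbb E_j\sum_{\tau\in\{-1,1\}}(\tau\alpha_j)^+(s\tau\beta_j)^+ .\tag{1}$$
*Moreover,*
$$\mathbb E_\omega[F_\omega^2]+\tfrac12\,\mathbb E_j[\alpha_j^2]\le\mathbb E[a^2],\tag{2}$$
$$\mathbb E_\omega[G_\omega^2]+(m-3)\,\mathbb E_j[\beta_j^2]\le\mathbb E[b^2].\tag{3}$$

**Proof:** We begin with (2). Let $U=a_j+\rho|\alpha_j|$ and $U'=a_{j'}+\rho'|\alpha_{j'}|$. These are independent, and each is distributed as a uniformly random value of $a$. Therefore
$$\mathbb E_\omega[F_\omega^2]=\tfrac12\mathbb E[a^2]+\tfrac12\bar a^2 .$$
Since $\bar a^2\le\mathbb E_j[a_j^2]=\mathbb E[a^2]-\mathbb E_j[\alpha_j^2]$, inequality (2) follows.

If $\bar b=0$ then $b$ vanishes, and (1) and (3) are trivial. Otherwise let $V=1-\rho|\beta_j|/\bar b$ and $V'=1-\rho'|\beta_{j'}|/\bar b$. The pairs $(U,V)$ and $(U',V')$ are independent and identically distributed, and $\mathbb E[V]=1$. Hence
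$$\mathbb E_\omega[F_\omega G_\omega]=\bar b\;\mathbb E\Big[\frac{U+U'}2\,VV'\Big]=\bar b\,\mathbb E[UV]=\bar a\bar b-\mathbb E_j|\alpha_j||\beta_j|.$$
The density of $\mu_s$ is $1+s\sigma u_j$, so
$$\mathbb E_{\mu_s}[a\otimes b]=\bar a\bar b+s\,\mathbb E_j[\alpha_j\beta_j].$$
Subtract the last two displays and use the identity $|\alpha||\beta|+s\alpha\beta=2\sum_\tau(\tau\alpha)^+(s\tau\beta)^+$. This gives (1).

Finally, put $B=\mathbb E_j[\beta_j^2]$, so that $B\le\bar b^2$. Then
$$\mathbb E_\omega[G_\omega^2]=\bar b^2\,(1+B/\bar b^2)^2\le\bar b^2+3B.$$
The numbers $\bar b,\beta_1,\dots,\beta_m$ are distinct Fourier coefficients of $b$. Parseval's identity therefore gives $\bar b^2+mB\le\mathbb E[b^2]$, and (3) follows. ■

**Proof of Theorem 1:** We use induction on $n$. When $n=0$, the functions $a$ and $b$ are numbers, and we give the empty conjunction the coefficient $ab$.

Let $n\ge1$. Write $x=(x_1,x')$, $y=(y_1,y')$ and $z=(z_1,z')$. Apply the definitions above to $a(\cdot,x')$ for each $x'$, and to $b(\cdot,y')$ for each $y'$. Then $F_\omega$ and $\alpha_j$ become functions of $x'$ alone, while $G_\omega$ and $\beta_j$ become functions of $y'$ alone. Using the induction hypothesis, define
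$$P_{a,b}(z)=\mathbb E_\omega\,P_{F_\omega,G_\omega}(z')\;+\;2\sum_{s\in\{-1,1\}}\mathbf 1[z_1=s]\;\mathbb E_j\sum_{\tau}P_{(\tau\alpha_j)^+,\,(s\tau\beta_j)^+}(z').$$
This is a conical junta.

Identity (1), with $s=z_1$, holds at every pair $(x',y')$. Averaging it over $(x',y')\leftarrow\mu_{z'}$ shows that $P_{a,b}(z)=\overline{a\otimes b}\,(z)$.

It remains to bound $N_z$. In the second sum only $s=z_1$ contributes, and the literal $\mathbf 1[z_1=s]$ increases each width by one. The induction hypothesis gives
$$N_z(P_{a,b})\le\mathbb E_\omega\|F_\omega\|\|G_\omega\|+2\lambda\,\mathbb E_j\sum_\tau\|(\tau\alpha_j)^+\|\,\|(z_1\tau\beta_j)^+\|.$$
Put
$$A_0=\mathbb E_\omega\|F_\omega\|^2,\quad A_1=\mathbb E_j\|\alpha_j\|^2,\quad B_0=\mathbb E_\omega\|G_\omega\|^2,\quad B_1=\mathbb E_j\|\beta_j\|^2 .$$
Averaging (2) over uniform $x'$ and (3) over uniform $y'$ gives
$$A_0+\tfrac12A_1\le\|a\|^2,\qquad B_0+(m-3)B_1\le\|b\|^2 .$$
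Every real function $h$ satisfies $\sum_\tau\|(\tau h)^+\|^2=\|h\|^2$, and $4\lambda^2=(m-3)/2$. By Cauchy–Schwarz,
$$\begin{aligned}N_z(P_{a,b})&\le\sqrt{A_0B_0}+2\lambda\sqrt{A_1B_1}\\&=\sqrt{A_0B_0}+\sqrt{\tfrac12A_1\cdot(m-3)B_1}\\&\le\sqrt{A_0+\tfrac12A_1}\,\sqrt{B_0+(m-3)B_1}\;\le\;\|a\|\|b\|.\end{aligned}$$
This completes the induction. ■

**Discussion.** The rate $\lambda=\Theta(\sqrt m)$ is the best possible. Take $n=1$ and $m$ odd. Let $a$ indicate that $\sigma=1$, and let $b$ indicate that $\sum_ju_j>0$. The fiber at $z=1$ exceeds the fiber at $z=-1$ by $\Theta(m^{-1/2})$. Any conical representation therefore gives the literal $\mathbf 1[z=1]$ a coefficient $\Omega(m^{-1/2})$, which forces $\lambda=O(\sqrt m)$.

We will use Theorem 1 in the following two truncated forms.

**Corollary 1** *Let $M=\sum_{t=1}^ra_t\otimes b_t$, where all $a_t,b_t$ are nonnegative and $M\le1$ everywhere. For every integer $d\ge0$ there are conical juntas $h_1,\dots,h_r$, of degree at most $d$ and total weight at most $\sqrt r$, such that pointwise*
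$$h_t\le\overline{a_t\otimes b_t}\quad\text{for each }t,\qquad\sum_th_t\ge\overline M-\sqrt r\,\lambda^{-d}.$$

**Proof:** Since $\sum_t(a_t\otimes b_t)^2\le M^2\le1$, we have $\sum_t\|a_t\|^2\|b_t\|^2\le1$. Hence $\sum_t\|a_t\|\|b_t\|\le\sqrt r$, and Theorem 1 gives
$$\sum_tN_z(P_{a_t,b_t})\le\sqrt r\quad\text{for every }z.\tag{4}$$
Let $h_t$ consist of the terms of $P_{a_t,b_t}$ of width at most $d$. The discarded terms are nonnegative, and by (4) they sum to at most $\sqrt r\lambda^{-d}$ at each point.

To bound the weight, average (4) over uniform $z$. Each coefficient $w_C$ is then multiplied by $(\lambda/2)^{|C|}\ge1$. ■

**Corollary 2** *Suppose a $c$-bit protocol on $\mathcal X^n\times\mathcal Y^n$ outputs $o$ with probability $p_o(x,y)$. For every integer $d\ge0$ there are conical juntas $h_o\le\overline{p_o}$, of degree at most $d$ and total weight at most $2^{c/2}$, such that pointwise*
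$$\sum_o(\overline{p_o}-h_o)\le2^{c/2}\lambda^{-d}.$$

**Proof:** For a deterministic protocol, apply Corollary 1 to its rectangles, whose sum is $M=1$, and group them by output. Then average over the coins. ■

## 4 Lifting theorems that preserve degree and weight

Let $F$ be a partial $\{0,1\}$-valued function. A pair $(q_0,q_1)$ of nonnegative functions *represents $F$ with error $\varepsilon$* in one of the following models if the stated condition holds on the domain of $F$.

- **NP:** $q_1\ge1-\varepsilon$ where $F=1$, and $q_1=0$ where $F=0$.
- **SBP:** $q_1\ge1-\varepsilon$ where $F=1$, and $q_1\le\varepsilon$ where $F=0$.
- **WAPP:** $1-\varepsilon\le q_1\le1$ where $F=1$, and $q_1\le\varepsilon$ where $F=0$.
- **PostBPP:** $q_o\ge1-\varepsilon$ and $q_{1-o}\le\varepsilon q_o$ where $F=o$, for both $o\in\{0,1\}$.

For a two-party function $F$, the *cost* is the least value of $c+\log(1/\gamma)$ such that $(p_0/\gamma,p_1/\gamma)$ represents $F$. Here $0<\gamma\le1$, and $p_0,p_1$ are output probabilities of a $c$-bit protocol with outputs in $\{0,1,\perp\}$.

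These are public-coin forms of the models studied in [9]. They correspond, in order, to rectangle covers, the corruption bound, approximate nonnegative rank and extended discrepancy.

**Theorem 2** *Fix one of the four models. Let $m\ge35$ and $0<\varepsilon<1/4$, and let $f$ be any partial Boolean function on $\{-1,1\}^n$.*

1. *If $f\circ g_m$ has cost $\kappa$ with error $\varepsilon$, then $f$ is represented with error $2\varepsilon$ by conical juntas of total weight at most $2^\kappa$ and degree at most*
$$d=\left\lceil\frac{\kappa+\log(1/\varepsilon)}{\log\lambda}\right\rceil .$$
2. *If $f$ is represented with error $\varepsilon$ by conical juntas of degree $d$ and total weight at most $W$, where $W\ge1$, then $f\circ g_m$ has cost at most $d(\lceil\log m\rceil+2)+\log W$ with error $\varepsilon$.*

**Proof:** For the first part, let $(p_0/\gamma,p_1/\gamma)$ represent $f\circ g_m$ at cost $\kappa$. For $z$ in the domain of $f$, the function $f\circ g_m$ is constant on the support of $\mu_z$. All of the conditions are linear, so the functions $q_o=\overline{p_o}/\gamma$ represent $f$ with error $\varepsilon$.

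Take $h_0,h_1$ from Corollary 2, and put $q'_o=h_o/\gamma$. Their total weight is at most $2^{c/2}/\gamma\le2^\kappa$. Since $2^\kappa\lambda^{-d}\le\varepsilon$,
$$q_o-\varepsilon\le q'_o\le q_o .$$
This proves the claim for NP, SBP and WAPP. For PostBPP, suppose that $f(z)=o$. Then $q'_o\ge1-2\varepsilon\ge\varepsilon$ at $z$, and so
$$q'_{1-o}\le\varepsilon q_o\le\varepsilon(q'_o+\varepsilon)\le2\varepsilon q'_o .$$

For the second part, write $q_o=\sum_Cw_{o,C}C$. The players publicly choose the pair $(o,C)$ with probability $w_{o,C}/W$, and output $\perp$ with the remaining probability. Alice sends her inputs for the coordinates of $C$, and Bob returns the gadget values. They output $o$ if $C$ is satisfied and $\perp$ otherwise. Taking $\gamma=1/W$ gives the claim. ■

For ordinary rectangle covers the statement is especially simple. Let $C_1(f)$ be the least $d$ such that every 1-input of $f$ satisfies a conjunction of width at most $d$ that no 0-input satisfies.

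**Corollary 3** *Let $m\ge35$, and let $f$ be a partial function with at least one 1-input. Every cover of the 1-inputs of $f\circ g_m$ by rectangles that contain no 0-input has at least $\lambda^{C_1(f)}$ rectangles.*

**Proof:** Given a cover by $r$ rectangles, let $P$ be the sum of their conical juntas from Theorem 1. Then $P$ vanishes on the 0-inputs of $f$, and so does each of its terms. At a 1-input $z$ we have $P(z)\ge1$ and $N_z(P)\le r$. Hence some term $C$ that is satisfied by $z$ has $\lambda^{|C|}\le r$. ■

## 5 A weight-communication tradeoff for ODD-MAX-BIT

We regard $-1$ as true. The decision list $\mathsf{ODD\text{-}MAX\text{-}BIT}_k:\{-1,1\}^k\to\{-1,1\}$ outputs $1$ if the last true variable has an odd index. It outputs $-1$ otherwise, including when no variable is true. A protocol with outputs in $\{-1,1\}$ has *bias $1/W$* for $F$ if $F\cdot(p_1-p_{-1})\ge1/W$ on every input.

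**Theorem 3** *If a $c$-bit protocol has bias $1/W$ for $\mathsf{ODD\text{-}MAX\text{-}BIT}_k\circ g_{35}$, where $W\ge2$, then*
$$(c+\log W)\log^2W=\Omega(k).$$

**Proof Outline.** Corollary 2 turns the protocol into a generalized polynomial of degree $O(c+\log W)$. Its weight may be exponential in $c$. Because the juntas are nonnegative, however, its *local* weight is only $O(W)$.

We show that the Markov-type inequality of Servedio, Tan and Thaler has a version for local weight. Its proof uses the complex interpolation approach of Borwein and Erdélyi [4], as does [18, Lemma 1]. Beigel's doubling argument [2] then gives the lower bound.

**Lemma 2** *Let $P$ be a generalized polynomial of degree at most $d$, where $d\ge1$, and local weight at most $W$. Let $Q(t)$ be the expectation of $P$ when each variable is independently true with probability $t$. Suppose that $|Q|\le H$ on $[0,1]$, where $0<H\le W$. Then for $t\in[0,1]$,*
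$$|Q(t)-Q(0)|\le45\,H\,d\,\ln(eW/H)\cdot t .$$

**Proof:** Suppose that $C$ requires $i_C$ variables to be true and $j_C$ to be false. Then
$$Q(t)=\sum_Cw_C\,t^{i_C}(1-t)^{j_C},\qquad \sum_C|w_C|\,t^{i_C}(1-t)^{j_C}\le W\quad\text{for }t\in[0,1].$$
For complex $\zeta$, put $S=|\zeta|+|1-\zeta|\ge1$. The last inequality at $t=|\zeta|/S$ shows that $|Q(\zeta)|\le WS^d$.

Define $q(\phi)=Q(\sin^2(\phi/2))$. This function is entire, even and periodic, and it is bounded by $H$ on the real line. If $\operatorname{Im}\phi=v$, then $|\sin(\phi/2)|^2+|\cos(\phi/2)|^2=\cosh v$. Hence
$$|q(\phi)|\le W\cosh^dv\le We^{dv^2/2}.$$

Let $L=\ln(eW/H)\ge1$ and $v_0=\sqrt{L/d}$. On the lines $\operatorname{Im}\phi=\pm v_0$ we have $|q|\le He^{3L/2}$. Hadamard's three-lines theorem gives $|q|\le e^{3/2}H$ on the strip $|\operatorname{Im}\phi|\le v_0/L=1/\sqrt{Ld}$. By Cauchy's estimate, $|q''|\le2e^{3/2}HLd\le9HLd$ on the real line.

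Write $t=\sin^2(\phi/2)$ with $0\le\phi\le\pi$, so that $\phi^2\le\pi^2t$. Since $q'(0)=0$,
$$|Q(t)-Q(0)|\le\tfrac92HLd\,\phi^2\le45HLd\,t .\qquad■$$

**Lemma 3** *Let $P$ have degree at most $d$, where $d\ge1$, and local weight at most $W$. If $\mathsf{ODD\text{-}MAX\text{-}BIT}_k\cdot P\ge1$ everywhere, then $k=O(d\log^2(2W))$.*

**Proof:** Let $\ell=\lceil150\,d\ln(eW)\rceil$. Starting from the first variable, form $\lfloor k/(2\ell)\rfloor$ blocks of $2\ell$ consecutive variables. Let $H_i$ be the maximum of $|P|$ over inputs whose true variables all lie in the first $i$ blocks. Then $1\le H_i\le W$ for every $i\ge0$. We claim that $H_{i+1}\ge2H_i$.

Choose an input attaining $H_i$, and let $s$ be the sign of $P$ there. Block $i+1$ contains $\ell$ variables that give output $-s$ when they are the last true variable. Leave these free and fix all other variables as in the chosen input. This restriction increases neither the degree nor the local weight.

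Let $Q$ be the resulting polynomial in Lemma 2. We have $|Q|\le H_{i+1}$ on $[0,1]$, and $sQ(0)=H_i$. As soon as any free variable is true, $sP$ is negative. Thus $sQ(1/\ell)\le(1-1/\ell)^\ell H_i\le H_i/e$. Lemma 2 now gives
$$(1-1/e)H_i\le45\,H_{i+1}\,d\ln(eW)/\ell\le0.3\,H_{i+1},$$
which proves the claim. It follows that $\lfloor k/(2\ell)\rfloor\le\log W$, and hence $k<2\ell(\log W+1)$. ■

**Proof of Theorem 3:** Here $\lambda=2$. Apply Corollary 2 with $d=\lceil c/2+\log W+1\rceil$, so that the total error is at most $1/(2W)$. Put $P=2W(h_1-h_{-1})$. Then
$$\mathsf{ODD\text{-}MAX\text{-}BIT}_k\cdot P\ge2W\Big(\frac1W-\frac1{2W}\Big)=1 .$$
The juntas are conical and $h_1+h_{-1}\le1$, so $P$ has local weight at most $2W$. Lemma 3 completes the proof. ■

**Discussion.** Sampling one term of a GPTF of degree $d$ and weight $W$ gives an $O(d)$-bit protocol with bias $\Omega(1/W)$. By [18, Theorem 1], Theorem 3 is therefore tight up to polylogarithmic factors for $k^{1/3}\le c\le k$.

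Feature spaces correspond to the special case of one message and an answer. For fixed $x$, the function in Theorem 3 is a length-$k$ decision list on Bob's $35k$ variables. Suppose that each such list is sign-represented, with margin 1 and weight at most $W$, over a fixed family of $K$ features with values in $[-1,1]$. Alice samples a feature in proportion to the absolute value of its coefficient, and sends its name and the sign of the coefficient. Bob answers with a random sign whose mean is the signed feature value. Hence $(\log K+\log W)\log^2W=\Omega(k)$ for $W\ge2$.

## 6 Exponential lower bounds for linear programs

The *nonnegative rank* $\mathrm{rank}_+(M)$ is the least number of nonnegative products $a\otimes b$ that sum to $M$. Chan, Lee, Raghavendra and Steurer [6] and Kothari, Meka and Raghavendra [14] bounded it from below in terms of conical degree. We follow their route, with Theorem 1 in place of their structure theorems.

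**Theorem 4** *Let $m\ge35$, $1\le d\le n$ and $\varepsilon>0$. Suppose that $f:\{-1,1\}^n\to[0,1]$ has Fourier degree at most $d$, and that $f+\varepsilon$ is not a conical junta of degree at most $d$. Then*
$$\mathrm{rank}_+(f\circ g_m)\ge\varepsilon^2\left(\frac{(m-3)\,d}{8en}\right)^d .$$

**Proof:** Let $r=\mathrm{rank}_+(f\circ g_m)$. By Corollary 1 we can write $f=h+\eta$, where $h$ is a conical junta of degree at most $d$ and $0\le\eta\le\sqrt r\lambda^{-d}$.

The function $\eta$ has Fourier degree at most $d$, so it has at most $(en/d)^d$ nonzero Fourier coefficients. By Cauchy–Schwarz and Parseval,
$$\theta:=\sum_S|\hat\eta(S)|\le(en/d)^{d/2}\sqrt r\,\lambda^{-d}.$$
If $\theta\le\varepsilon$, then
$$f+\varepsilon=h+(\varepsilon-\theta)+\sum_{|S|\le d}\Big(|\hat\eta(S)|+\hat\eta(S)\prod_{i\in S}z_i\Big).$$
Each term of the last sum is a nonnegative function of at most $d$ variables. Thus $f+\varepsilon$ would be a conical junta of degree at most $d$, contrary to assumption. So $\theta>\varepsilon$, which rearranges to the stated bound. ■

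When $d=\Omega(n)$, a constant $m$ already makes the bound $\varepsilon^22^{\Omega(n)}$.

**Constraint Satisfaction.** For an instance $\mathcal I$, let $\mathcal I(y)$ be the fraction of constraints satisfied by $y$.

We use the extended formulation model of [6]. An *LP relaxation of size $R$* on $N$ variables is a polyhedron, defined by $R$ inequalities, that does not depend on the instance. It contains a designated point for each assignment $y$. Each instance $\mathcal I$ has a linear objective that equals $\mathcal I(y)$ at that point. The relaxation is a *$(\gamma,s)$-approximation* if its value is at most $\gamma$ whenever $\max_y\mathcal I(y)\le s$.

**Fact 1 ([6])** *If a relaxation of size $R$ is a $(\gamma,s)$-approximation, then the matrix $\gamma-\mathcal I(y)$ has nonnegative rank at most $R+1$. Here the rows are the instances with optimum at most $s$, and the columns are the assignments.*

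**Fact 2 ([12, 17])** *Let $s_0=1/2$ for Max-3XOR and $s_0=7/8$ for Max-3SAT. For every $\varepsilon>0$ there is a $\delta>0$ such that the following holds for all large $n$. There is an $n$-variable instance $\mathcal I_0$ with optimum at most $s_0+\varepsilon$, such that for no $\gamma<1$ is $\gamma-\mathcal I_0$ a conical junta of degree at most $\delta n$.*

Fact 2 follows from the linear sum-of-squares degree bounds in those papers, because every conjunction is its own square.

**Corollary 4** *Fix $0<\varepsilon<1/16$. Every LP relaxation, in the model above, that is a $(1-\varepsilon,\,s_0+\varepsilon)$-approximation for Max-3XOR or Max-3SAT on $N$ variables has size $2^{\Omega(N)}$.*

**Proof:** Take $\delta\le1$ from Fact 2, and fix an integer $m\ge3+32e/\delta$. Let $n=\lfloor N/m\rfloor$ and $d=\lfloor\delta n\rfloor$. For large $N$ we have $d\ge\max\{3,\delta n/2\}$.

Put $f=1-\varepsilon-\mathcal I_0$. It takes values in $[0,1]$ and has Fourier degree at most 3. By Fact 2, $f+\varepsilon/2$ is not a conical junta of degree at most $d$. Theorem 4 gives $\mathrm{rank}_+(f\circ g_m)\ge(\varepsilon/2)^2\,2^d$.

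For fixed $x$, the function $y\mapsto(\mathcal I_0\circ g_m)(x,y)$ is an instance on $mn\le N$ variables. It is obtained from $\mathcal I_0$ by renaming and negating variables, so it has the same optimum. Hence $f\circ g_m$ is, up to repeated rows, a submatrix of the matrix in Fact 1. This gives $R+1\ge(\varepsilon/2)^22^d$. ■

**An Explicit Polytope.** The *extension complexity* of a polytope is the least number of facets of a polytope that projects onto it. We use two further known results.

First, consider any matrix whose entries are the values of nonnegative affine functions on a polytope at its vertices. Its nonnegative rank is at most the extension complexity plus one [21].

Second, take an explicit $\Delta$-regular expander with $\nu$ vertices and $n=\Delta\nu/2$ edges, where $\Delta$ is a constant. A Tseitin contradiction has one variable per edge and one parity constraint per vertex, and every assignment $z$ violates some number $T(z)\ge1$ of the constraints. Grigoriev's degree bound [12] gives a constant $\delta>0$ such that $T-1/2$ is not a conical junta of degree at most $\delta n$.

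**Corollary 5** *For infinitely many $D$ there is an explicit 0/1 polytope in $\mathbb R^D$ with extension complexity $2^{\Omega(D)}$.*

**Proof:** Fix an integer $m\ge\max\{35,\,3+32e/\delta\}$. Introduce one coordinate for each vertex $v$ and each choice of indices $j_i\in[m]$ for the edges $i$ at $v$. There are $D=m^\Delta\nu$ coordinates. Map $y\in\mathcal Y^n$ to the 0/1 point whose corresponding coordinate is $\frac12\big(1-\prod_{i\ni v}y_{i,j_i}\big)$, and take the convex hull of these points.

Let $f=(T-1)/\nu$, which takes values in $[0,1]$ and has Fourier degree at most $\Delta$. For each $x$, the value $(f\circ g_m)(x,y)$ is an affine function of the point of $y$, and this affine function is nonnegative on the polytope. Theorem 4, with $\varepsilon=1/(2\nu)$ and $d=\lfloor\delta n\rfloor$, gives $\mathrm{rank}_+(f\circ g_m)\ge2^d/(4\nu^2)=2^{\Omega(D)}$ for large $\nu$. ■

## 7 Conclusion

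With a gadget of constant size, every rectangle can be replaced by a nonnegative combination of conjunctions whose terms decay geometrically in their width. Lower bounds for conical juntas therefore transfer to the four communication models of Section 4 with only a constant-factor increase in the input length. Linear degree bounds transfer to extended formulations in the same way.

The main question left open is lifting for BPP with a constant-size gadget. Our argument turns a protocol into a fractional partition of the cube into subcubes, most of which have small codimension. It does not show how to sample a subcube containing a given input using few queries. The absolute values in Lemma 1 are the obstacle, since they make the decomposition of a rectangle differ from the sum of the decompositions of its two halves.

It would also be interesting to find the smallest gadget for which Theorem 1 holds with some $\lambda>1$, and to prove an analogue for positive semidefinite rank.
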